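\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\oC}{\overline{C}}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf The Exact Range of Finite Multiplier Rules for Robust Multi-Objective Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goberna, Jeyakumar, Li and Vicente-P\'erez characterized robust weak efficiency by two multiplier systems when the objective matrix moves along a segment of direction $uv^\top$, with $u$ non-negative. We determine how far such a characterization extends. To each compact convex set of objective perturbations we attach the Minkowski mean of its weighted-sum scalarizations. If this mean is a polytope with $K$ vertices, then $K$ convex multiplier systems characterize robust weak efficiency, with no restriction on rank or sign and no constraint qualification. For semialgebraic sets we prove that this condition is also necessary for a finite rule. The same condition separates the fixed rational semialgebraic sets for which robust weak efficiency over polyhedra can be checked in polynomial time from those for which it is coNP-complete. Finally, we make the condition explicit for polytopes, boxes and ellipsoids.
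\end{abstract}

\noindent\textbf{Keywords.} Robust optimization. Multi-objective linear programming. Highly robust solutions. Computational complexity.

\section{Introduction}

Consider the family of multi-objective linear programs
\[
(P_C)\qquad \text{V-}\min\{Cx:\ x\in X\},
\]
in which the objective matrix $C$ is only known to lie in a set $\mathcal U\subset\R^{m\times n}$. The constraints may be uncertain too, and
\[
X:=\{x\in\R^n:\ a_j^\top x\ge b_j,\ \forall (a_j,b_j)\in\mathcal V_j,\ j=1,\dots,p\}
\]
is the closed convex set of points that satisfy all their realizations. A point $\ox\in X$ is \emph{weakly efficient} for $C$ if no $x\in X$ satisfies $Cx<C\ox$ in every component. It is a \emph{robust weakly efficient solution} if it is weakly efficient for each $C\in\mathcal U$.

This definition imposes infinitely many conditions. Goberna, Jeyakumar, Li and Vicente-P\'erez \cite[Theorem 7]{GJLV} reduced them to two when
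\begin{equation}\label{rankone}
\mathcal U=\{\oC+\rho uv^\top:\ \rho\in[0,1]\}
\end{equation}
with $u\in\R^m_+$. In that case $\ox$ is robust weakly efficient exactly when some $\lambda,\tilde\lambda$ in the unit simplex $\Delta_m$ satisfy
\begin{equation}\label{old}
\oC^\top\lambda\in-N(X,\ox),\qquad(\oC+uv^\top)^\top\tilde\lambda\in-N(X,\ox),
\end{equation}
where $N(X,\ox):=\{c:\ c^\top(x-\ox)\le0,\ \forall x\in X\}$. They also showed that \eqref{old} is not sufficient when $u$ has entries of both signs. The model \eqref{rankone} comes from Georgiev, Luc and Pardalos \cite{GLP}, who treated efficient solutions.

Solutions that remain efficient in all scenarios are also called necessarily efficient or highly robust. They go back to Bitran \cite{Bitran}, who reduced interval uncertainty to finitely many matrices. Later work has concentrated on objective-wise uncertainty, where the rows of $C$ vary independently: see \cite{IS} for reduction results, \cite{DW} for the linear case, \cite{GJLV18} for radii that guarantee existence, and \cite{RS} for nonsmooth optimality conditions. Hlad\'{\i}k \cite{Hladik} proved that checking necessary efficiency is coNP-complete for interval data, where the number of uncertain parameters grows with the input.

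We allow arbitrary convex coupling between the objectives and write
\begin{equation}\label{model}
\mathcal U=\{\oC+DM:\ D\in\cD\},
\end{equation}
where $M\in\R^{r\times n}$ and $\cD\subset\R^{m\times r}$ is a nonempty compact convex set, called the \emph{pattern}. Every compact convex $\mathcal U$ has this form, and \eqref{rankone} is the case $r=1$, $\cD=[0,u]$, $M=v^\top$. Three questions arise.

\begin{itemize}
\item[I.] (\emph{Finite multiplier rules}) For which patterns do finitely many convex multiplier systems characterize robust weak efficiency?
\item[II.] (\emph{Finitely many scenarios}) For which patterns is it enough to examine finitely many fixed matrices, as in \eqref{old}?
\item[III.] (\emph{Tractability}) For which patterns can robust weak efficiency be checked in polynomial time?
\end{itemize}

Our answers to I and III depend on one convex set, the Minkowski mean
\[
\Sigma(\cD)=\int_{\Delta_m}\cD^\top\lambda\,d\lambda\subset\R^r,\qquad \cD^\top\lambda:=\{D^\top\lambda:\ D\in\cD\}.
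\]
When $\Sigma(\cD)$ is a polytope, we characterize robust weak efficiency by one multiplier system per vertex (Theorem \ref{th:rule}). This contains \eqref{old} and removes both its sign and its rank restrictions. For semialgebraic patterns the hypothesis cannot be weakened (Theorem \ref{th:range}). For a fixed rational semialgebraic pattern and polyhedral $X$, the checking problem is in P under the same hypothesis and is coNP-complete otherwise (Theorem \ref{th:complexity}). Theorem \ref{th:scen} answers II for all patterns, and Section \ref{sec:classes} treats the usual uncertainty sets. To our knowledge, none of these classifications was known.

\section{A Finite Multiplier Rule}\label{sec:rule}

In this section $\cD$ is an arbitrary pattern. We begin with the weighted-sum characterization of weak efficiency.

\begin{lemma}[{\cite[Chapter 3]{Ehrgott}}]\label{lem:scal}
A point $\ox$ of a convex set $X$ is weakly efficient for $C$ if and only if $C^\top\lambda\in-N(X,\ox)$ for some $\lambda\in\Delta_m$.
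\end{lemma}

For $\lambda\in\R^m_+$ and $z\in\R^r$ put
\[
\varphi(\lambda,z):=\min_{D\in\cD}\lambda^\top Dz,\qquad
\psi(z):=\int_{\Delta_m}\varphi(\lambda,z)\,d\lambda,
\]
where $d\lambda$ is the uniform probability measure on $\Delta_m$. The function $\varphi$ is continuous, and it is concave and positively homogeneous in each argument. Hence there is a unique compact convex set $\Sigma(\cD)$ such that
\[
\psi(z)=\min\{s^\top z:\ s\in\Sigma(\cD)\}\quad\text{for all }z\in\R^r.
\]
This is the precise meaning of the mean in the introduction. Minkowski integration is used in a similar way to define fiber polytopes \cite{BS}.

A \emph{linearity cover} is a finite family of polyhedral cones $F_1,\dots,F_K$, each with nonempty interior, which cover $\R^r$ and on each of which $\psi$ is linear. If $\Sigma(\cD)$ is a polytope with vertices $s_1,\dots,s_K$, then the cones $F_k=\{z:\psi(z)=s_k^\top z\}$ form one. Part (b) below gives the converse.

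\begin{lemma}\label{lem:mean}
{\rm(a)} The function $\psi$ is affine on a convex set $F$ if and only if $\varphi(\lambda,\cdot)$ is affine on $F$ for every $\lambda\in\R^m_+$.

{\rm(b)} If $\psi$ agrees with an affine function on each of finitely many open sets whose union is dense in $\R^r$, then $\Sigma(\cD)$ is a polytope.
\end{lemma}

\begin{proof}
(a) For $z,z'\in F$ and $t\in[0,1]$, the quantity
\[
\varphi(\lambda,tz+(1-t)z')-t\varphi(\lambda,z)-(1-t)\varphi(\lambda,z')
\]
is non-negative, continuous and positively homogeneous in $\lambda$. Its integral over $\Delta_m$ is zero exactly when it vanishes identically.

(b) An affine function that agrees with $\psi$ on a nonempty open set is linear, by homogeneity, and majorizes $\psi$, by concavity. So there are $s_1,\dots,s_K$ with $\psi(z)=\min_ks_k^\top z$ on a dense set, and hence everywhere. Thus $\Sigma(\cD)=\conv\{s_1,\dots,s_K\}$.
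\end{proof}

In \eqref{old} the two matrices are fixed in advance. We fix a direction $\zeta$ instead, and let the matrix depend on the multiplier. Put
\[
\Gamma(\zeta):=\{(\lambda,D)\in\Delta_m\times\cD:\ \lambda^\top D\zeta=\varphi(\lambda,\zeta)\},\qquad\zeta\in\R^r.
\]

\begin{definition}[Test set]
The point $\ox\in X$ \emph{passes the test} $\zeta$ if
\[
(\oC+DM)^\top\lambda\in-N(X,\ox)\quad\text{for some }(\lambda,D)\in\Gamma(\zeta).
\]
A set $Z\subset\R^r$ is a \emph{test set} for $\cD$ if, for all $n$, $\oC$, $M$ and $X$, every point of $X$ that passes all tests $\zeta\in Z$ is robust weakly efficient.
\end{definition}

\begin{lemma}\label{lem:fixed}
A robust weakly efficient solution passes every test.
\end{lemma}

\begin{proof}
Fix $\zeta$. To $(\lambda,D)\in\Delta_m\times\cD$ assign the set
\[
\{\lambda'\in\Delta_m:(\oC+DM)^\top\lambda'\in-N(X,\ox)\}\times\{D':(\lambda,D')\in\Gamma(\zeta)\}.
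\]
The first factor is nonempty by Lemma \ref{lem:scal}, and the second by compactness. Both are convex. The mapping has closed graph because $N(X,\ox)$ is closed and $\varphi$ is continuous. Kakutani's theorem gives a fixed point, which is the required pair.
\end{proof}

We can now state the characterization.

\begin{theorem}[Finite multiplier rule]\label{th:rule}
Suppose that $\Sigma(\cD)$ is a polytope and let $F_1,\dots,F_K$ be a linearity cover. Choose $\zeta_k\in\operatorname{int}F_k$ and finite sets $Z_k$ with $F_k=\cone Z_k$. For $\ox\in X$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\ox$ is a robust weakly efficient solution;
\item[\rm(ii)] $\ox$ passes the tests $\zeta_1,\dots,\zeta_K$;
\item[\rm(iii)] for each $k$ there exist $\lambda^k\in\Delta_m$ and $w^k\in\R^r$ such that
\begin{equation}\label{rule}
\oC^\top\lambda^k+M^\top w^k\in-N(X,\ox),\qquad z^\top w^k\le\varphi(\lambda^k,z),\ \ \forall z\in Z_k.
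\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:fixed} gives (i)$\Rightarrow$(ii).

Assume (ii). Let $(\lambda^k,D_k)$ be a pair for the test $\zeta_k$ and put $w^k:=D_k^\top\lambda^k$. The inclusion in \eqref{rule} holds. The function $z\mapsto z^\top w^k-\varphi(\lambda^k,z)$ is non-negative, is affine on $F_k$ by Lemma \ref{lem:mean}(a), and vanishes at the interior point $\zeta_k$. It therefore vanishes on $F_k$, which proves (iii).

Assume (iii), and take $x\in X$ and $D\in\cD$. Put $d:=x-\ox$ and choose $k$ with $Md\in F_k$. Since $\varphi(\lambda^k,\cdot)$ is superadditive and positively homogeneous, the inequality in \eqref{rule} extends from $Z_k$ to $F_k$. Hence
\[
(\lambda^k)^\top(\oC+DM)d\ \ge\ (\lambda^k)^\top\oC d+\varphi(\lambda^k,Md)\ \ge\ (\oC^\top\lambda^k+M^\top w^k)^\top d\ \ge\ 0 .
\]
So $(\oC+DM)d<0$ is impossible, and (i) follows.
\end{proof}

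\begin{remark}
Each system \eqref{rule} is convex in $(\lambda^k,w^k)$, because $\varphi(\cdot,z)$ is concave. Suppose that the sets $\mathcal V_j$ are convex and that $\cone(\bigcup_j\mathcal V_j)+\R_+(0_n,-1)$ is closed. Then, by the proof of \cite[Theorem 7]{GJLV},
\[
-N(X,\ox)=\Big\{\sum_{j=1}^p\mu_ja_j:\ (a_j,b_j)\in\mathcal V_j,\ \mu_j\ge0,\ \mu_j(a_j^\top\ox-b_j)=0\Big\}.
\]
Inserting this in \eqref{rule} extends the second assertion of that theorem as well.
\end{remark}

The case $r=1$ already goes beyond \eqref{old}.

\begin{corollary}\label{cor:one}
Let $\mathcal U=\{\oC+u'v^\top:u'\in\cD\}$, where $\cD\subset\R^m$ is compact and convex. Then $\ox\in X$ is robust weakly efficient if and only if there exist $\lambda,\tilde\lambda\in\Delta_m$ and $w,\tilde w\in\R$ such that
\begin{align*}
\oC^\top\lambda+wv&\in-N(X,\ox),& w&\le\min_{u'\in\cD}\lambda^\top u',\\
\oC^\top\tilde\lambda+\tilde wv&\in-N(X,\ox),&\tilde w&\ge\max_{u'\in\cD}\tilde\lambda^\top u'.
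\end{align*}
Both inequalities may be replaced by equalities. In particular, for \eqref{rankone} with an arbitrary $u\in\R^m$, the conditions are
\begin{equation}\label{new}
\begin{aligned}
\oC^\top\lambda+\min\{0,u^\top\lambda\}\,v&\in-N(X,\ox),\\
\oC^\top\tilde\lambda+\max\{0,u^\top\tilde\lambda\}\,v&\in-N(X,\ox).
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:rule} with $M=v^\top$, the cover $\R_+,-\R_+$, and $\zeta_1=1$, $\zeta_2=-1$. Statement (iii) gives the inequalities and (ii) the equalities.
\end{proof}

For $u\in\R^m_+$, \eqref{new} is exactly \eqref{old}. We now revisit the counterexample of \cite{GJLV}.

\begin{example}[\textbf{Directions of mixed sign}]
In \cite[Example 8]{GJLV},
\[
\oC=\begin{pmatrix}-3&-1&-2\\0&-1&-2\end{pmatrix},\qquad v=(0,-3,0)^\top,
\]
and $N(X,\ox)=\cone\{(2,1,2)^\top,(1,2,2)^\top\}$. For $\lambda=(t,1-t)$, the inclusion $\oC^\top\lambda+wv\in-N(X,\ox)$ means $\frac13\le t\le\frac23$ and $w=\frac23-t$. Take $\cD=[0,u]$ in Corollary \ref{cor:one}. The first system is solvable exactly when $2u_1+u_2\ge0$. The second is solvable exactly when $2u_1+u_2\le0$ or $u_1+2u_2\le1$. Thus $\ox$ is robust weakly efficient for $u=(1,-1)$. It is not for $u=(-1,1)$, although \eqref{old} holds there.
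\end{example}

\section{The Range of Finite Multiplier Rules}\label{sec:range}

In this section we prove the converse of Theorem \ref{th:rule} for semialgebraic patterns, that is, patterns defined by a finite Boolean combination of polynomial inequalities. We then answer question II.

Let $e_1,\dots,e_m$ be the unit vectors of $\R^m$, let $e$ be their sum, and put $\ell:=r+m$ and $\hat e:=(0_r,e)\in\R^\ell$. For $\xi=(z,y)\in\R^r\times\R^m$ define
\begin{equation}\label{g}
g(z,y):=\min_{D\in\cD}\max_{1\le i\le m}(y+Dz)_i=\max_{\lambda\in\Delta_m}\{\lambda^\top y+\varphi(\lambda,z)\},
\end{equation}
the equality being the minimax theorem. The function $g$ is Lipschitz, positively homogeneous and convex in $y$, and
\begin{equation}\label{shift}
g(\xi+t\hat e)=g(\xi)+t,\qquad t\in\R.
\end{equation}
With $Ld:=(Md,\oC d)$, we have
\begin{equation}\label{primal}
\ox\text{ is robust weakly efficient}\iff g(L(x-\ox))\ge0,\ \ \forall x\in X.
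\end{equation}
To a test $\zeta$ we attach the function
\[
g_\zeta(z,y):=\max\{\lambda^\top(y+Dz):\ (\lambda,D)\in\Gamma(\zeta)\}.
\]
It is sublinear and satisfies \eqref{shift}. Also $g_\zeta\ge g$, since every $\lambda\in\Delta_m$ occurs in some pair of $\Gamma(\zeta)$.

\begin{lemma}\label{lem:min}
If $Z$ is a finite test set, then $g=\min_{\zeta\in Z}g_\zeta$.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{shift}, there is $(z,y)$ with $g(z,y)<0\le g_\zeta(z,y)$ for all $\zeta\in Z$. Take $n=1$, $X=[0,1]$, $\ox=0$, $M=z$ and $\oC=y$. Then $-N(X,\ox)=\R_+$, so $\ox$ passes all tests in $Z$. By \eqref{primal} it is not robust weakly efficient, a contradiction.
\end{proof}

We need the following decomposition theorem.

\begin{lemma}[{\cite[4.2]{DM}}]\label{lem:cells}
For each semialgebraic function $f:\R^\ell\to\R$ there is a cylindrical decomposition of $\R^\ell$ into finitely many semialgebraic $C^3$ cells such that the restriction of $f$ to each cell is $C^3$.
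\end{lemma}

Cells are connected submanifolds. They are built one coordinate at a time, by taking either the graph of a $C^3$ function or an open band over the preceding cell. Their projections onto the first $r$ coordinates form a decomposition of $\R^r$.

We also use these standard facts \cite[Chapters 2 and 5]{BCR}. Quantifiers can be eliminated from first-order formulas, and rationality of the coefficients is preserved. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $S\subset\R^\ell$ satisfies $\dim(\cl S\setminus S)<\dim S$, and it lies in the zero set of a nonzero polynomial if $\dim S<\ell$. A bounded semialgebraic function on $(0,1)$ has a limit at $0$.

The next lemma is the main step.

\begin{lemma}\label{lem:curv}
Suppose that $\cD$ is semialgebraic and $\Sigma(\cD)$ is not a polytope. Then there exist $\xi_0,h\in\mathbb Q^\ell$ such that $g$ is $C^3$ near $\xi_0$ and $h^\top\nabla^2g(\xi_0)h<0$.
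\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cells} to $g$, with the coordinates of $z$ placed before those of $y$. The conclusion is an open condition on $(\xi_0,h)$. So it suffices to assume that $\nabla^2g$ is positive semidefinite on every open cell, and to deduce that $\Sigma(\cD)$ is a polytope.

Let $O$ be an open cell of the induced decomposition of $\R^r$, let $B\subset O$ be an open ball, and put $R:=B\times\R^m$. Let $E$ be the union of the closures of the cells of dimension at most $\ell-2$ and of the sets $\cl S\setminus S$ for the cells $S$ of dimension $\ell-1$. Then $\dim E\le\ell-2$. As $g$ is Lipschitz and semialgebraic, its one-sided directional derivatives $g'(\xi;h)$ exist and are continuous in $h$.

\emph{Step 1.} We show that
\begin{equation}\label{kink}
g'(\xi;h)+g'(\xi;-h)\ge0\qquad\text{for all }\xi\in R\setminus E,\ h\in\R^\ell.
\end{equation}
This is clear if $\xi$ lies in an open cell. Otherwise $\xi$ lies in a cell $S$ of dimension $\ell-1$. Since $\xi\notin E$, some open neighbourhood $W$ of $\xi$ meets no other non-open cell. Thus $\nabla^2g$ is positive semidefinite on $W\setminus S$. The projection of $S$ onto $\R^r$ is the open cell $O$, so $S$ is relatively open in a $C^3$ hypersurface of the form $y_i=f(z,y_1,\dots,y_{i-1})$. In particular, the tangent hyperplane $T$ of $S$ at $\xi$ does not contain $a:=(0_r,e_i)$.

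Let $H$ be either of the open half-spaces bounded by $T$, and let $h_1,h_2\in H$. For small $t>0$ the segment $\xi+t[h_1,h_2]$ lies in $W\setminus S$, because its distance from $\xi+T$ is of order $t$ and $T$ is tangent to $S$. So $g$ is convex on this segment. Letting $t\downarrow0$, we see that $g'(\xi;\cdot)$ is convex on $H$. By continuity and homogeneity it is subadditive on $\cl H$. It is linear on $T$, because $g$ is Lipschitz and $g|_S$ is differentiable. Therefore, for $h\in\cl H$ and $k\in T$,
\[
g'(\xi;h+k)\le g'(\xi;h)+g'(\xi;k),\qquad g'(\xi;h)\le g'(\xi;h+k)-g'(\xi;k),
\]
and equality holds in both. Writing an arbitrary $h$ as $ca+k$ with $c\in\R$ and $k\in T$, we obtain
\[
g'(\xi;h)+g'(\xi;-h)=|c|\,\big(g'(\xi;a)+g'(\xi;-a)\big).
\]
The right side is non-negative since $g$ is convex in $y$. This proves \eqref{kink}.

\emph{Step 2.} We show that $g$ is convex on $R$. Let $\pi$ be a nonzero polynomial that vanishes on all non-open cells, and hence on $E$. Fix $\xi_1\in R$ with $\pi(\xi_1)\ne0$. The points $\xi_2$ for which $[\xi_1,\xi_2]$ meets $E$ lie in
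\[
\{\xi_1+t(\xi-\xi_1):\ \xi\in E,\ t\ge1\},
\]
a semialgebraic set of dimension at most $\ell-1$. Take $\xi_2\in R$ outside this set. The segment $[\xi_1,\xi_2]$ contains only finitely many zeros of $\pi$. They cut it into pieces on each of which $g$ is convex. At each cut point the right derivative of $g$ along the segment is at least the left derivative, by \eqref{kink}. So $g$ is convex on $[\xi_1,\xi_2]$. Such pairs $(\xi_1,\xi_2)$ are dense in $R\times R$, and the claim follows by continuity.

\emph{Step 3.} For $\lambda\in\Delta_m$ we have
\[
\varphi(\lambda,z)=\min_{y\in\R^m}\{g(z,y)-\lambda^\top y\}.
\]
Indeed, \eqref{g} gives ``$\le$'', and equality is reached at $y=-Dz$ with $(\lambda,D)\in\Gamma(z)$, because $g(z,-Dz)\le0$. By Step 2, $\varphi(\lambda,\cdot)$ is convex on $B$. Being concave too, it is affine there. Hence $\psi$ is affine on every ball in the connected open set $O$, and so on $O$. The open cells of $\R^r$ have dense union, and Lemma \ref{lem:mean}(b) shows that $\Sigma(\cD)$ is a polytope.
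\end{proof}

By \eqref{primal}, robust weak efficiency says that $L(X-\ox)$ misses the cone
\[
\Omega:=\{(z,y):\ y+Dz<0\text{ for some }D\in\cD\}=\{\xi:\ g(\xi)<0\}.
\]
Statement (iii) below makes no reference to our tests. When it fails, $\Omega$ cannot be split in any way into finitely many convex sets to be separated from $L(X-\ox)$.

\begin{theorem}[Range of finite multiplier rules]\label{th:range}
For a semialgebraic pattern $\cD$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Sigma(\cD)$ is a polytope;
\item[\rm(ii)] $\cD$ has a finite test set;
\item[\rm(iii)] $\Omega$ is a union of finitely many convex sets.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th:rule} gives (i)$\Rightarrow$(ii), and Lemma \ref{lem:min} gives (ii)$\Rightarrow$(iii).

Suppose that (i) fails and that $\Omega=\Omega_1\cup\dots\cup\Omega_K$ with each $\Omega_k$ convex. Take $\xi_0,h$ from Lemma \ref{lem:curv}. Then $\gamma(\tau):=g(\xi_0+\tau h)$ is strictly concave on an interval $I$ around $0$. By \eqref{shift}, the points $\xi_0+\tau h-\gamma(\tau)\hat e$, $\tau\in I$, belong to $\cl\Omega$. Two of them, with parameters $\tau\neq\tau'$, belong to the same set $\cl\Omega_k$. Their midpoint then lies in $\cl\Omega$, where $g\le0$. But the value of $g$ at this midpoint is
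\[
\gamma\big(\tfrac{\tau+\tau'}2\big)-\tfrac12\big(\gamma(\tau)+\gamma(\tau')\big)>0,
\]
a contradiction.
\end{proof}

We turn to question II. Call $\mathcal S\subset\cD$ a \emph{scenario set} if, for all $n$, $\oC$, $M$ and $X$, a point that is weakly efficient for each $\oC+DM$ with $D\in\mathcal S$ is robust weakly efficient.

\begin{theorem}[Finitely many scenarios]\label{th:scen}
A pattern $\cD$, semialgebraic or not, has a finite scenario set if and only if $\cD^\top e$ is a polytope and
\begin{equation}\label{rows}
\cD^\top e=\cD^\top e_1+\dots+\cD^\top e_m .
\end{equation}
In that case $\Sigma(\cD)=\frac1m\cD^\top e$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be a finite scenario set and fix $z$. Given $D\in\cD$ and $\varepsilon>0$, take $X=[0,1]$, $\ox=0$, $M=z$ and $\oC=-Dz-\varepsilon e$. Then $\ox$ is not robust weakly efficient, so $D'z<Dz+\varepsilon e$ for some $D'\in\mathcal S$. Letting $\varepsilon\downarrow0$, we find that the convex set $Y:=\cD z+\R^m_+$ equals $\mathcal Sz+\R^m_+$.

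Choose $a\in\mathcal Sz$ minimizing $e^\top a$. No orthant $a'+\R^m_+$ with $a'\in\mathcal Sz\setminus\{a\}$ contains $a$. Thus $Y$ coincides with $a+\R^m_+$ near $a$, and by convexity $Y=a+\R^m_+$. Consequently
\[
\sum_{i=1}^m\varphi(e_i,z)=e^\top a=\varphi(e,z)=\min_{D\in\mathcal S}e^\top Dz .
\]
As $z$ is arbitrary, both sides of \eqref{rows} equal $\conv(\mathcal S^\top e)$.

Conversely, assume the two conditions, and let $\mathcal S$ contain one preimage in $\cD$ of each vertex of $\cD^\top e$. For each $z$, some $D'\in\mathcal S$ satisfies $e^\top D'z=\varphi(e,z)=\sum_i\varphi(e_i,z)$. This forces $Dz-D'z\in\R^m_+$ for all $D\in\cD$. Taking $z=M(x-\ox)$ shows that $\mathcal S$ is a scenario set. Moreover $\varphi(\lambda,z)=\lambda^\top D'z$ for all $\lambda\in\Delta_m$, so $\psi(z)=\varphi(e,z)/m$.
\end{proof}

\begin{remark}
Condition \eqref{rows} holds when the rows of $D$ vary independently, which is the setting of the reductions in \cite{Bitran,IS}. For $\cD=[0,u]$ it reads $|\sum_iu_i|=\sum_i|u_i|$. Up to replacing $(u,v)$ by $(-u,-v)$, this is the sign assumption of \cite{GJLV}. Hence for every $u$ of mixed sign there is no finite scenario set, while the two conditions \eqref{new} suffice.
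\end{remark}

\section{Complexity of Checking Robust Solutions}

In this section the pattern is fixed and \emph{rational semialgebraic}, meaning that it is defined by polynomials with rational coefficients. The problem $\mathrm{RWE}(\cD)$ takes as input rational $\oC$ and $M$, a polyhedron $X$ given by rational inequalities, and a rational point $\ox\in X$. It asks whether $\ox$ is robust weakly efficient for \eqref{model}. This covers constraint uncertainty sets $\mathcal V_j$ that are polytopes given by their vertices. We work in the Turing model.

The lower bound uses a polytope whose projection touches a parabola only at satisfying assignments. The idea is due to Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}; we prove the variant that we need.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula in $\nu$ variables one can construct, in polynomial time, a rational polytope $Q\subset\R^{2\nu}$ and rational linear functions $s,t$ such that $0\le s\le3^\nu$ and $0\le t\le9^\nu$ on $Q$, and:
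\begin{itemize}
\item[\rm(a)] if the formula is satisfiable, then $t=s^2$ at some point of $Q$;
\item[\rm(b)] otherwise $t\ge s^2+\frac29$ on $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Use variables $\theta,\eta\in\R^\nu$, and put $s_k:=\sum_{i\le k}3^{i-1}\theta_i$ and $\beta_k:=(3^k-1)/2$. Impose, for $k=1,\dots,\nu$,
\[
0\le\theta_k\le1,\qquad0\le\eta_k\le\beta_{k-1},\qquad\eta_k\ge s_{k-1}-\beta_{k-1}(1-\theta_k).
\]
Give the two literals of the $k$th variable the values $\theta_k$ and $1-\theta_k$, and require the values in each clause to have sum at least $1$. This defines $Q$. Let
\[
s:=s_\nu,\qquad t:=\sum_{k=1}^\nu\big(2\cdot3^{k-1}\eta_k+9^{k-1}\theta_k\big).
\]
Then $0\le s\le\beta_\nu$ and $0\le t\le\beta_\nu^2$ on $Q$. From $s^2=\sum_k(s_k^2-s_{k-1}^2)$ we get
\[
t-s^2=\sum_{k=1}^\nu3^{k-1}\big[2(\eta_k-\theta_ks_{k-1})+3^{k-1}\theta_k(1-\theta_k)\big].
\]
A satisfying assignment $\theta$, with $\eta_k=\theta_ks_{k-1}$, proves (a).

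On $Q$ we have $\eta_k\ge\theta_k\eta_k\ge\theta_ks_{k-1}-\beta_{k-1}\theta_k(1-\theta_k)$. Since $3^{k-1}-2\beta_{k-1}=1$, it follows that $t-s^2\ge\sum_k\theta_k(1-\theta_k)$. If $t-s^2<\frac29$, then no $\theta_k$ lies in $[\frac13,\frac23]$. Each clause has a literal of value at least $\frac13$, and so greater than $\frac23$. Rounding $\theta$ then satisfies the formula, which proves (b).
\end{proof}

For the upper bound we use the following consequence of the ellipsoid method \cite[Theorem 4.3.13]{GLS}, applied in the affine hull of the feasible set. Let $P\ne\emptyset$ be a polytope given by rational inequalities. Let $f:\R^n\to\R$ be convex, with a Lipschitz constant of polynomial bit size, and computable at rational points to accuracy $2^{-k}$ in polynomial time. Then $\min_Pf$ can be computed to accuracy $2^{-k}$ in time polynomial in $k$ and the input size.

\begin{theorem}[Complexity dichotomy]\label{th:complexity}
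Let $\cD$ be a rational semialgebraic pattern. If $\Sigma(\cD)$ is a polytope, then $\mathrm{RWE}(\cD)$ is solvable in polynomial time. Otherwise it is coNP-complete.
\end{theorem}

\begin{proof}
Let $P:=\{d:\ \ox+d\in X,\ \|d\|_\infty\le1\}$. By \eqref{primal} and homogeneity, $\ox$ is robust weakly efficient if and only if $\min_Pg\circ L\ge0$.

Let $f$ be $g$, or $g_\zeta$ for a fixed rational $\zeta$, and put
\[
\mu_f(\xi^0,\dots,\xi^\ell):=\min\{f(\xi):\ \xi\in\conv\{\xi^0,\dots,\xi^\ell\}\}.
\]
This is a rational semialgebraic function that does not depend on the input. By Carath\'eodory's theorem in $\R^\ell$,
\begin{equation}\label{cara}
\min_Pf\circ L=\mu_f(Ld^0,\dots,Ld^\ell)
\end{equation}
for some vertices $d^0,\dots,d^\ell$ of $P$. These vertices have polynomial bit size.

\emph{Membership in coNP.} A certificate for a negative answer consists of rational $d^0,\dots,d^\ell\in P$ with $\mu_g(Ld^0,\dots,Ld^\ell)<0$. The last inequality is equivalent to a fixed quantifier-free formula, so it can be verified in polynomial time.

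\emph{The polynomial case.} Suppose that $\Sigma(\cD)$ is a polytope. Choose the points $\zeta_k$ of Theorem \ref{th:rule} rational. By Lemma \ref{lem:min}, it suffices to decide whether $\min_Pf\circ L\ge0$ for each of the $K$ convex functions $f=g_{\zeta_k}$.

Fix a quantifier-free formula with integer coefficients for the graph of $\mu_f$, and substitute the arguments in \eqref{cara}. We get univariate polynomials of bounded degree, whose coefficients are rationals of polynomial bit size. The number \eqref{cara} is a root of one of them that is not identically zero, since otherwise the formula would hold on a whole interval. By Cauchy's root bound, \eqref{cara} is either zero or at least $2^{-b}$ in absolute value, where $b$ is a fixed polynomial in the input size.

The function $f$ is Lipschitz, and it can be evaluated by bisection on a fixed quantifier-free formula for its epigraph. We can therefore compute \eqref{cara} to accuracy $2^{-b-2}$ in polynomial time. This decides whether it is negative.

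\emph{The hard case.} Suppose that $\Sigma(\cD)$ is not a polytope. Take $\xi_0,h$ from Lemma \ref{lem:curv}. By Taylor's theorem there are $\gamma_0,\gamma_1\in\R$, $\gamma_2>0$, $c>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{taylor}
\big|g(\xi_0+\tau h)-\gamma_0-\gamma_1\tau+\gamma_2\tau^2\big|\le c|\tau|^3,\qquad|\tau|\le\delta .
\end{equation}
The Taylor coefficients $\gamma_i$ are defined by first-order formulas with rational coefficients, so they are fixed algebraic numbers. Fix a rational $\varepsilon_0\in(0,\delta]$ with $(c+3)\varepsilon_0<\gamma_2/9$.

Given a 3-CNF formula, take $Q,s,t$ from Lemma \ref{lem:sat} and put $\varepsilon:=\varepsilon_027^{-\nu}$. Bisection yields, in polynomial time, rationals $\tilde\gamma_i$ with $|\tilde\gamma_i-\gamma_i|\le\varepsilon^3$. Define the rational affine map $A:\R^{2\nu}\to\R^\ell$ by
\[
A:=\xi_0+\varepsilon s\,h+\big(-\tilde\gamma_0-\tilde\gamma_1\varepsilon s+\tilde\gamma_2\varepsilon^2(t-\tfrac19)\big)\hat e .
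\]
On $Q$ we have $0\le\varepsilon s\le\delta$ and $\varepsilon^2|t-\frac19|\le1$. Hence \eqref{shift} and \eqref{taylor} give
\[
\big|g\circ A-\gamma_2\varepsilon^2(t-s^2-\tfrac19)\big|\le c\,27^\nu\varepsilon^3+3\varepsilon^3<\tfrac19\gamma_2\varepsilon^2\quad\text{on }Q.
\]
So $g\circ A$ is negative somewhere on $Q$ if the formula is satisfiable, and positive throughout $Q$ if it is not.

Finally, let $\ox:=0$ and
\[
X:=\{0\}\cup\{(\alpha,\alpha x'):\ 0<\alpha\le1,\ x'\in Q\}.
\]
This polytope is described by $0\le\alpha\le1$ and the inequalities of $Q$ with their constant terms multiplied by $\alpha$. Choose $M$ and $\oC$ so that $L(1,x')=A(x')$ for all $x'$. By \eqref{primal} and homogeneity, $\ox$ is robust weakly efficient if and only if the formula is unsatisfiable.
\end{proof}

\begin{remark}
In contrast with \cite{Hladik}, both the number of objectives and the number of uncertain parameters are constant here. Hardness caused by a single product or square is known from \cite{PV,Matsui}; see also \cite{BCLL} for the complexity of scalar linear programs with one parameter in the constraint matrix. Lemma \ref{lem:curv} is what makes this mechanism available for every rational semialgebraic pattern outside the range of Theorem \ref{th:rule}.

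For an unsatisfiable formula, the reduction gives $g(Lx)>0$ on $X\setminus\{0\}$, so $\ox$ is even efficient for every $C\in\mathcal U$. The hardness statement therefore holds for robust efficient solutions too.
\end{remark}

\section{Tractable Classes of Objective Uncertainty}\label{sec:classes}

In this section we decide when $\Sigma(\cD)$ is a polytope for three common classes of patterns. All three are semialgebraic, so Theorem \ref{th:range} applies, and so does Theorem \ref{th:complexity} when the data are rational.

\subsection{Polytopic objective uncertainty}

Let $\cD$ be a polytope. Call an edge $[D_0,D_0+G]$ of $\cD$ \emph{visible} if it is the solution set of $\min_{D\in\cD}\lambda^\top Dz$ for some $\lambda>0$ and $z\in\R^r$. The rank of the edge is $\rank G$. A segment counts as its own edge.

\begin{theorem}\label{th:poly}
For a polytope $\cD$, the set $\Sigma(\cD)$ is a polytope if and only if every visible edge of $\cD$ has rank one.
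\end{theorem}

\begin{proof}
Suppose that $[D_0,D_0+G]$ is the solution set for $(\lambda^0,z^0)$, with $\lambda^0>0$ and $\rank G\ge2$. Then $(\lambda^0)^\top Gz^0=0$, and near $(\lambda^0,z^0)$ we have
\begin{equation}\label{edge}
\varphi(\lambda,z)=\lambda^\top D_0z+\min\{0,\lambda^\top Gz\}.
\end{equation}
The subspace $\{z:(\lambda^0)^\top Gz=0\}$ has codimension at most one, so it is not contained in $\ker G$. Moving $z^0$ slightly within it, we may assume $Gz^0\ne0$. Moving $\lambda^0$ in the same way, we may also assume $G^\top\lambda^0\neq0$. For $z$ near $z^0$, the vector
\[
\lambda(z):=\lambda^0-\frac{(\lambda^0)^\top Gz}{\|Gz\|^2}\,Gz
\]
is near $\lambda^0$ and satisfies $\lambda(z)^\top Gz=0$ and $G^\top\lambda(z)\ne0$. By \eqref{edge}, $\varphi(\lambda(z),\cdot)$ is not affine on any ball centred at $z$. By Lemma \ref{lem:mean}(a), neither is $\psi$. This holds for an open set of points $z$, so there is no linearity cover.

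For the converse, we first note a fact from linear algebra. If $\rank G\ge2$ and the vectors $G^\top\lambda$, $G'^\top\lambda$ are dependent for all $\lambda$, then $G'\in\R G$. To see this, write $G'^\top\lambda=c(\lambda)G^\top\lambda$ whenever $G^\top\lambda\ne0$. If $G^\top\lambda$ and $G^\top\lambda'$ are independent, then considering $\lambda+\lambda'$ gives $c(\lambda)=c(\lambda')$. For fixed $\lambda$ such $\lambda'$ are dense, so $G'=c(\lambda)G$.

It follows that, for all $\lambda$ outside the zero set of a nonzero polynomial, $G^\top\lambda$ and $G'^\top\lambda$ are independent whenever $G,G'$ are differences of vertices of $\cD$ with $\rank G\ge2$ and $G'\notin\R G$. Fix such a $\lambda>0$, and assume that all visible edges have rank one.

Any edge of $\cD^\top\lambda$ equals $\mathcal F^\top\lambda$, where $\mathcal F$ is the solution set of $\min_{D\in\cD}\lambda^\top Dz$ for some $z$. Its endpoints are the images of two vertices $D_0$ and $D_0+G$ of $\mathcal F$. If $\rank G\ge2$, the choice of $\lambda$ puts all vertices of $\mathcal F$ on the line $D_0+\R G$. Then $\mathcal F$ is a visible edge of rank at least two, which is excluded. So $\rank G=1$, and the edge is parallel to the row space of $G$.

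Thus there are finitely many nonzero vectors $v_l$, independent of $\lambda$, such that every edge of $\cD^\top\lambda$ is parallel to one of them. Let $z$ range over a connected component of the complement of the hyperplanes $v_l^\perp$. The minimizer of $w\mapsto z^\top w$ on $\cD^\top\lambda$ is then unique, hence locally constant, hence constant. So $\varphi(\lambda,\cdot)$ is linear on each component. By continuity this holds for all $\lambda\in\R^m_+$, and Lemma \ref{lem:mean} completes the proof.
\end{proof}

A segment is a visible edge of itself, as one sees by taking $z=0$. So the pattern $[0,G]$ has a finite test set exactly when $\rank G\le1$. For every rational $G$ of rank at least two, including the $2\times2$ identity, $\mathrm{RWE}([0,G])$ is coNP-complete.

\subsection{Box objective uncertainty}

Consider
\begin{equation}\label{box}
\cD=\Big\{\sum_{l=1}^q\rho_lG_l:\ \rho\in[0,1]^q\Big\},\qquad G_l\neq0 .
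\end{equation}

\begin{theorem}\label{th:box}
For \eqref{box}, $\Sigma(\cD)$ is a polytope if and only if each $G_l$ has the form $u_lv_l^\top$. In that case, let $J$ be the set of $\sigma\in\{-1,1\}^q$ for which the cone $O_\sigma:=\{z:\sigma_lv_l^\top z>0,\ l=1,\dots,q\}$ is nonempty. Then $\ox\in X$ is robust weakly efficient if and only if, for each $\sigma\in J$, there exist $\lambda\in\Delta_m$ and $\omega\in\R^q$ such that
\begin{equation}\label{boxrule}
\oC^\top\lambda+\sum_{l=1}^q\omega_lM^\top v_l\in-N(X,\ox),\qquad\sigma_l\omega_l\le\min\{0,\sigma_lu_l^\top\lambda\},\ \ \forall l .
\end{equation}
Moreover, the least size of a test set is $|J|$.
\end{theorem}

\begin{proof}
The function $\psi$ is the sum of the corresponding concave functions of the segments $[0,G_l]$. If the sum is linear on a convex cone, so is each term. Hence, if $\Sigma(\cD)$ is a polytope, so is each $\Sigma([0,G_l])$, and $\rank G_l=1$ by Theorem \ref{th:poly}. Conversely, if $G_l=u_lv_l^\top$, then
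\[
\varphi(\lambda,z)=\sum_{l=1}^q\min\{0,(u_l^\top\lambda)(v_l^\top z)\},
\]
so the cones $\cl O_\sigma$, $\sigma\in J$, form a linearity cover.

A robust weakly efficient point passes any test $\zeta\in O_\sigma$, with some $\lambda$ and $D=\sum_l\rho_lG_l$. Then $\omega_l:=\rho_lu_l^\top\lambda$ satisfies \eqref{boxrule} with equalities. Conversely, \eqref{boxrule} implies that $w:=\sum_l\omega_lv_l$ satisfies $z^\top w\le\varphi(\lambda,z)$ on $\cl O_\sigma$. So Theorem \ref{th:rule}(iii) holds.

Theorem \ref{th:rule} gives a test set of size $|J|$. For the lower bound, choose $\lambda\in\Delta_m$ with all $u_l^\top\lambda\ne0$. For $\sigma\in J$ choose $z_\sigma\in O_\sigma$ and $D_\sigma$ with $(\lambda,D_\sigma)\in\Gamma(z_\sigma)$, and put $\xi_\sigma:=(z_\sigma,-D_\sigma z_\sigma)$. Then $g(\xi_\sigma)\le0$. For $\sigma\ne\sigma'$, \eqref{g} and the formula for $\varphi$ give
\[
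g(\xi_\sigma+\xi_{\sigma'})\ge\varphi(\lambda,z_\sigma+z_{\sigma'})-\varphi(\lambda,z_\sigma)-\varphi(\lambda,z_{\sigma'})>0 .
\]
So a sublinear function $g_\zeta\ge g$ is non-positive at no more than one of the points $\xi_\sigma$. By Lemma \ref{lem:min}, a test set has at least $|J|$ elements.
\end{proof}

For polyhedral $X$, each system \eqref{boxrule} is a linear feasibility problem. The standard count of the regions of a central hyperplane arrangement gives $|J|\le2\sum_{i<r}\binom{q-1}{i}$, and $J$ can be listed by linear programming, adding one hyperplane at a time. Hence the check is polynomial when $r$ or $q$ is fixed, even if $m$ and the vectors $u_l,v_l$ are part of the input.

\subsection{Ellipsoidal objective uncertainty}

Finally, let
\begin{equation}\label{ell}
\cD=\Big\{\sum_{l=1}^q\rho_lG_l:\ \|\rho\|\le1\Big\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}
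For \eqref{ell}, $\Sigma(\cD)$ is a polytope if and only if $G_l=u_lv^\top$ for all $l$, with a common vector $v$. In that case, let $U$ be the matrix with columns $u_l$. Then $\ox\in X$ is robust weakly efficient if and only if, for each $\sigma\in\{-1,1\}$, there exist $\lambda\in\Delta_m$ and $\omega\in\R$ such that
\[
\oC^\top\lambda+\sigma\omega M^\top v\in-N(X,\ox),\qquad\|U^\top\lambda\|\le\omega .
\]
\end{theorem}

\begin{proof}
If $G_l=u_lv^\top$, then $\varphi(\lambda,z)=-\|U^\top\lambda\|\,|v^\top z|$, so $\Sigma(\cD)$ is a segment or a point. The characterization is Corollary \ref{cor:one} for the set $\{U\rho:\|\rho\|\le1\}$ and the vector $M^\top v$.

Conversely, let $F_1,\dots,F_K$ be a linearity cover and let $\lambda\in\R^m_+$. By Lemma \ref{lem:mean}(a), the quadratic form $\varphi(\lambda,z)^2=\sum_l(\lambda^\top G_lz)^2$ equals $(a^\top z)^2$ on $F_1$ for some $a$, and hence everywhere. Thus $G_l^\top\lambda\in\R a$ for all $l$, and $\varphi(\lambda,z)=-|a^\top z|$. If $a\ne0$, the hyperplane $a^\perp$ misses the interior of every $F_k$. It is therefore one of the finitely many hyperplanes spanned by their facets. So $\R^m_+$ is covered by finitely many subspaces of the form $\{\lambda:G_l^\top\lambda\in\R v,\ \forall l\}$. One of them must be $\R^m$, and the conclusion follows.
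\end{proof}

For polyhedral $X$ and a rational ellipsoidal pattern, then, either two second-order cone systems decide robust weak efficiency or the problem is coNP-complete.

We close with the scope of the results. Theorems \ref{th:rule} and \ref{th:scen} hold for all compact convex patterns. The necessity of the polytope condition rests on Lemma \ref{lem:curv}, and we do not claim it for patterns that are not semialgebraic.

\end{document}
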